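\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks[2]
\newtheorem*{theorem}{Theorem}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Derivation of the Fixed-Boundary Spectral Curve\\ of the General 3-State Potts Matrix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulanthaivelu recently showed that the planar fixed-boundary resolvent of the three-state Potts
matrix model with unequal quadratic and cubic couplings satisfies an algebraic equation of degrees
$(8,7)$. His derivation is a computer elimination in a system of 633 resolvent equations and 84
correlator equations. We prove this result by hand and write the whole curve in closed form.
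Seventeen reparameterisations give three linear equations and one quadratic equation in three
auxiliary resolvents, and the identity $(b-c)^2=(b+c)^2-4bc$ eliminates these. The proof applies to
every solution of the planar loop equations, provided the three cubic couplings are nonzero.
\end{abstract}

\noindent\textbf{Keywords:} matrix model, Potts model, loop equations, spectral curve

\section{Overview}

The three-state Potts model on random triangulations is described by an integral over three
Hermitian $N\times N$ matrices with weight $e^{-N\Tr V}$ \cite{Kazakov}. When each spin has its own
couplings the potential is
\begin{equation}\label{V}
\begin{aligned}
V={}&\frac{t_2-1}{2}X_0^2+\frac{s_2-1}{2}X_1^2+\frac{r_2-1}{2}X_2^2\\
&+\frac{t_3}{3}X_0^3+\frac{s_3}{3}X_1^3+\frac{r_3}{3}X_2^3-X_0X_1-X_1X_2-X_2X_0 .
\end{aligned}
\end{equation}
The planar resolvent $W(z)$ of $X_0$ generates triangulated discs whose boundary spins are all
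equal. This is the fixed boundary condition.

The case of equal couplings is well understood. It was treated by saddle-point methods in
\cite{Daul,ZJ,ANW} and by loop equations in \cite{Bonnet,EB,K19}, and $W$ satisfies a quintic. The
loop-equation derivations use the permutation symmetry of the spins. For unequal potentials, Atkin
and Zohren \cite{AZ} gave saddle-point equations from which a curve can be assembled once its cut
structure is known, and they worked out a case in which one of the three matrices is Gaussian. The
curve of the full model \eqref{V} was obtained by Kulanthaivelu \cite[Section 6.2]{K26}, as the
principal new application of an elimination algorithm. That calculation runs over 633 resolvent
equations and 84 correlator equations. Its leading coefficients are printed in \cite{K26}, and the
others are left to computer notebooks. We know of no other derivation.

Here we give a derivation that can be checked by hand. As in \cite{K26}, the cubic couplings are
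nonzero, no cut structure is assumed, and a few correlators remain in the curve as parameters. We
use neither reversal symmetry nor any separate relations among these correlators. The proof rests
on one observation. After completing squares, the loop equations allow us to replace the square of
each matrix by a linear function of the sum of all three, and to replace this sum by a scalar. A
single equation quadratic in the auxiliary resolvents then closes the system.

The individual devices come from earlier work. The variable $y$ below is the one used for the
two-matrix model \cite{Eynard}. Subtracting two variations so that their highest terms cancel is
due to Bonnet \cite{Bonnet}. Variations with a matrix on each side of the resolvent appear in
\cite{COT,K19,K26}. Our choice of variations was guided by the Clifford-type equations of motion
associated with $D$-type geometries \cite{CKV,Ferrari}. The contribution of this article is the
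small closed system for unequal couplings and its explicit solution. No result of the cited papers
is used in the proof.

Section 2 fixes notation, and Section 3 lists the loop equations we need. Section 4 states and
proves the theorem. It then recovers the coefficients printed in \cite{K26} and, for
permutation-invariant solutions, the quintic of the symmetric model. Appendix A derives the
asymptotics of the seven sheets when $s_3\neq r_3$.

\section{Preliminaries}

Throughout, the couplings are complex numbers with $t_3s_3r_3\neq0$. We write $\av f$ for the planar
expectation value of $\frac1N\Tr f$. We use only that $\av\cdot$ is a linear functional on
noncommutative polynomials in $X_0,X_1,X_2$, with $\av1=1$ and $\av{fg}=\av{gf}$, which obeys the
planar loop equations
\begin{equation}\label{SD}
\av{f\,\partial_iV}=\sum_{f=f'X_if''}\av{f'}\av{f''}
\end{equation}
for every word $f$ and $i=0,1,2$. Here $\partial_0V=t_3X_0^2+t_2X_0-(X_0+X_1+X_2)$, and similarly
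for $i=1,2$. We call any such functional a \emph{solution of the planar loop equations}. Set
\begin{equation}\label{y}
G=\frac1{z-X_0},\qquad W(z)=\av G,\qquad y=t_3z^2+t_2z-W(z).
\end{equation}
All functions of $z$ in Sections 2--4 are formal Laurent series in $1/z$.

To complete the squares in $\partial_iV$, put
\[
(h_0,h_1,h_2)=\Bigl(\frac1{t_3},\frac1{s_3},\frac1{r_3}\Bigr),\qquad
(a_0,a_1,a_2)=\Bigl(\frac{t_2}{2t_3},\frac{s_2}{2s_3},\frac{r_2}{2r_3}\Bigr),
\]
and define the matrices
\[
A=X_0+a_0,\qquad B=X_1+a_1,\qquad C=X_2+a_2,\qquad Y=A+B+C .
\]
The scalars that will stand in for $A$, $Y$ and $B+C$ are
\begin{equation}\label{xuv}
x=z+a_0,\qquad v=y+a_0+a_1+a_2,\qquad u=v-x .
\end{equation}
We also need
\begin{equation}\label{abc}
\alpha=h_0y+a_0^2,\qquad \beta=h_1y+a_1^2,\qquad \gamma=h_2y+a_2^2 .
\end{equation}
A hat means that $y$ is replaced by $X_0+X_1+X_2$. Thus
\[
\hat\alpha=\alpha+h_0(Y-v),\qquad\hat\beta=\beta+h_1(Y-v),\qquad\hat\gamma=\gamma+h_2(Y-v),
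\]
and
\[
h_0\partial_0V=A^2-\hat\alpha,\qquad h_1\partial_1V=B^2-\hat\beta,\qquad
h_2\partial_2V=C^2-\hat\gamma .
\]

Resolvents with a boundary insertion are written $[f]=h_0\av{fG}$. Four of them have names:
\[
w=[1]=x^2-\alpha,\qquad b=[B],\qquad c=[C],\qquad m=[BC].
\]
The equality $[1]=x^2-\alpha$ is the definition of $y$. Since $G=(x-A)^{-1}$, we have
\begin{equation}\label{A}
[Af]=[fA]=x[f]-h_0\av f .
\end{equation}
Finally, let
\[
\ell(f)=x\av f+\av{Af},\qquad k(f)=\ell(f)-h_0\av f .
\]
These are polynomials of degree at most one in $z$.

\section{Solution strategy}

The right-hand side of \eqref{SD} has the same form in the shifted letters $A,B,C$. For words $f,g$
in these letters, the variation $\delta A=gGf$ therefore gives
\begin{equation}\label{master}
[f(A^2-\hat\alpha)g]=[f][g]+h_0\sum_{f=f'Af''}\av{f''}[f'g]+h_0\sum_{g=g'Ag''}\av{g'}[fg''] .
\end{equation}
The term $[f][g]$ comes from differentiating $G$. The variations $\delta B=gGf$ and $\delta C=gGf$
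give the same equation without that term, with $(A,\hat\alpha,h_0)$ replaced by
$(B,\hat\beta,h_1)$ or $(C,\hat\gamma,h_2)$. We need the following cases.

\paragraph{The sum $Y$ acts as a scalar.}
Take $f=1$ in \eqref{master}. By \eqref{A} we have $[A^2g]=x^2[g]-h_0\ell(g)$. The terms
$(x^2-\alpha)[g]$ and $[1][g]$ cancel, which leaves
\begin{equation}\label{Y}
[Yg]=v[g]-\ell(g)-\sum_{g=g'Ag''}\av{g'}[g''] .
\end{equation}
Subtracting \eqref{A} gives
\begin{equation}\label{T}
[Bg]+[Cg]=u[g]-k(g)-\sum_{g=g'Ag''}\av{g'}[g''] .
\end{equation}
We use these for $g=1,B,C,AC,BC,BAC,CAC$. Equation \eqref{Y} also evaluates $[\hat\alpha g]$,
$[\hat\beta g]$ and $[\hat\gamma g]$.

\paragraph{The sum $Y$ commutes with $B$.}
Suppose that $g$ does not contain $B$. Varying $B$ shows that $[(B^2-\hat\beta)g]=0$. It also shows
that $[B(B^2-\hat\beta)g]$ and $[(B^2-\hat\beta)Bg]$ both equal $h_1[g]$. Taking the difference of
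the last two, we obtain
\begin{equation}\label{B}
[B^2g]=[\hat\beta g],\qquad [BYg]=[YBg].
\end{equation}
Since $A=Y-B-C$, it follows that
\begin{equation}\label{BA}
[BAg]=[YBg]-[\hat\beta g]-[BCg].
\end{equation}
We use these for $g=1,C,AC$.

\paragraph{Removing $C^2$.}
The variations $\delta C=G$, $GB$ and $ACG$ give
\begin{equation}\label{C}
[C^2]=[\hat\gamma],\qquad [BC^2]=[B\hat\gamma],\qquad [C^2AC]=[\hat\gamma AC]+h_2\av Aw .
\end{equation}

\paragraph{The closing equation.}
The variation $\delta A=CGB$ gives
\begin{equation}\label{close}
bc=[BA^2C]-[B\hat\alpha C].
\end{equation}

Counting each commutator relation in \eqref{B} as one variation, this makes $7+6+3+1=17$
reparameterisations. The first sixteen give three linear equations for $b,c,m$, and they express
the right-hand side of \eqref{close} in the same three unknowns.

\section{General 3-state Potts}

\subsection{The spectral curve}

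Define the constants
\begin{align*}
\mu_0&=\av A-h_0, & \nu_0&=\av{BC-h_1C-h_2B},\\
\mu_1&=\av B-h_1, & \nu_1&=\av{AB-h_0B-h_1A},\\
\mu_2&=\av C-h_2, & \nu_2&=\av{AC-h_0C-h_2A}.
\end{align*}
Through \eqref{xuv} and \eqref{abc}, the following are polynomials in $z$ and $y$:
\begin{equation}\label{defs}
\begin{aligned}
p&=u^2+v^2-\alpha+1, & \rho&=e_1+e_2-2u^2v-v-\mu_0,\\
e_1&=2v\beta+\mu_1, & P_1&=\beta(p-1)+\mu_1v+\nu_1,\\
e_2&=2v\gamma+\mu_2, & P_2&=\gamma(p-1)+\mu_2v+\nu_2 .
\end{aligned}
\end{equation}
We write $O_n$ for a polynomial of total degree at most $n$ in $z,y$, whose coefficients may depend
on the couplings and the correlators.

\begin{theorem}
Let $t_3s_3r_3\neq0$. For every solution of the planar loop equations of \eqref{V},
\[
F\bigl(z,\;t_3z^2+t_2z-W(z)\bigr)=0,
\]
where $F=-\frac{t_3}4\Phi$ and
\begin{equation}\label{Phi}
\Phi=(P_1-P_2)^2+u^2\Bigl(u^2p^2-\rho^2-2p(P_1+P_2)+4(e_1e_2+q)\Bigr).
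\end{equation}
Here $q=q_1+q_2$ is the polynomial of degree at most two given by \eqref{q1} and \eqref{q2}. It
involves only correlators of at most four matrices. The polynomial $F$ is monic in $y$, and
$(\deg_zF,\deg_yF)=(8,7)$. Its terms of total degree six or more are independent of the correlators
and are given by
\begin{equation}\label{top}
\Phi=\bigl((v-u)^2-\alpha\bigr)\bigl((v+u)^2-\alpha\bigr)\bigl((u^2-\beta-\gamma)^2-4\beta\gamma\bigr)
+2u^4(u^2-v^2)+O_5 .
\end{equation}
\end{theorem}

\subsection{Proof}

\paragraph{Three linear equations.}
We have $[BY]=[YB]$ by \eqref{B} and $[BA]=[AB]$ by \eqref{A}, so $[CB]=[BC]=m$. Equations
\eqref{Y}, \eqref{B} and \eqref{C} give $[B^2]=\beta w-h_1\ell(1)$ and $[C^2]=\gamma w-h_2\ell(1)$.
Hence \eqref{T} for $g=1,B,C$ reads
\begin{align}
b+c&=uw-x-\mu_0,\label{L0}\\
ub-m&=\beta w+\mu_1x+\nu_1,\label{L1}\\
uc-m&=\gamma w+\mu_2x+\nu_2.\label{L2}
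\end{align}

\paragraph{One quadratic equation.}
We evaluate $[BA^2C]$ in five steps. The rules used are shown on the right. Terms beginning with
$Y$ or with a hatted factor are evaluated by \eqref{Y}.
\begin{align*}
[AC]&=xc-h_0\av C && \text{\eqref{A}}\\
[BAC]&=vm-\beta c-\gamma b-\ell(BC-h_1C-h_2B) && \text{\eqref{BA}, \eqref{C}, \eqref{B}}\\
[CAC]&=u[AC]-[BAC]-c-k(AC) && \text{\eqref{T}}\\
[BCAC]&=u[CAC]-\gamma[AC]-\mu_2c-h_2\av Aw-k(CAC)+h_2\ell(AC) && \text{\eqref{T}, \eqref{C}}\\
[BA^2C]&=v[BAC]-\beta[AC]-[BCAC]-\mu_1c-\ell(BAC-h_1AC) && \text{\eqref{BA}}
\end{align*}
Also $[B\hat\alpha C]=[\hat\alpha BC]=\alpha m-h_0\ell(BC)$. Substituting into \eqref{close} gives
\begin{equation}\label{raw}
bc=(v+u)(vm-\beta c-\gamma b)-\alpha m-\bigl((u^2+\beta-\gamma)x-u+\mu_1-\mu_2\bigr)c+q_1,
\end{equation}
where $q_1$ collects the terms free of $b,c,m$:
\begin{equation}\label{q1}
\begin{aligned}
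q_1={}&-(v+u)\,\ell(BC-h_1C-h_2B)+h_0\av C(u^2+\beta-\gamma)+h_2\av A(x^2-\alpha)\\
&+u\,k(AC)+k(CAC)+\ell\bigl(h_0BC-BAC+(h_1-h_2)AC\bigr).
\end{aligned}
\end{equation}
Using $x=v-u$, the right-hand side of \eqref{raw} can be regrouped as
\[
pm-e_1c-e_2b+q_1+(1-xu)(uc-m)+(x\gamma+\mu_2)(b+c).
\]
By \eqref{L0}, \eqref{L2} and $w-x^2=-\alpha$, the last two terms add up to
\begin{equation}\label{q2}
q_2=\nu_2(1-xu)-(\gamma+\mu_2u)\alpha-\mu_0(x\gamma+\mu_2).
\end{equation}
Both $q_1$ and $q_2$ visibly have degree at most two. We have shown that
\begin{equation}\label{Q}
bc=pm-e_1c-e_2b+q .
\end{equation}

\paragraph{Elimination.}
Put $\tilde b=b+e_1$ and $\tilde c=c+e_2$. Since $w+2uv=p-1$, equations \eqref{L0}--\eqref{L2} and
\eqref{Q} become
\begin{equation}\label{system}
\tilde b+\tilde c=up+\rho,\qquad u\tilde b=m+P_1,\qquad u\tilde c=m+P_2,\qquad
\tilde b\tilde c=pm+e_1e_2+q .
\end{equation}
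The first three give $2m=u(up+\rho)-P_1-P_2$ and $u(\tilde b-\tilde c)=P_1-P_2$. Therefore
\[
(P_1-P_2)^2=u^2\bigl((\tilde b+\tilde c)^2-4\tilde b\tilde c\bigr)
=u^2\bigl(\rho^2-u^2p^2+2p(P_1+P_2)-4(e_1e_2+q)\bigr).
\]
This is the equation $\Phi=0$.

\paragraph{Leading terms.}
Let $\bar p=u^2+v^2-\alpha$. By \eqref{defs},
\begin{equation}\label{drop}
\begin{gathered}
p=\bar p+1,\qquad P_1=\beta\bar p+O_1,\qquad P_2=\gamma\bar p+O_1,\\
\rho=2v(\beta+\gamma-u^2)-v+O_0,\qquad e_1e_2+q=4v^2\beta\gamma+O_2 .
\end{gathered}
\end{equation}
Keeping only the first term of each right-hand side turns \eqref{Phi} into
\begin{align*}
\Phi_0&=\bar p^{\,2}\bigl((\beta-\gamma)^2+u^4-2u^2(\beta+\gamma)\bigr)
-4u^2v^2\bigl((\beta+\gamma-u^2)^2-4\beta\gamma\bigr)\\
&=(\bar p-2uv)(\bar p+2uv)\bigl((u^2-\beta-\gamma)^2-4\beta\gamma\bigr).
\end{align*}
This is the product in \eqref{top}. The omitted terms reach degree six only in $u^4p^2$, where they
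give $2u^4(u^2+v^2)$, and in $-u^2\rho^2$, where they give $-4u^4v^2$. This proves \eqref{top}.

The three factors of $\Phi_0$ have leading terms $-y/t_3$, $4y^2$, $y^4$ as polynomials in $y$, and
$z^2$, $z^2$, $z^4$ as polynomials in $z$. Since $\Phi-\Phi_0=O_6$, the leading term of $F$ is
$y^7$ in $y$ and $-\frac{t_3}4z^8$ in $z$. \qed

\subsection{Expanded form}

Let $\sigma=s_2/s_3+r_2/r_3$ and $\eta=1/s_3+1/r_3$. The terms of $F$ of total degree eight and
seven come from $\Phi_0$ alone. With $d=y-z$ and $\bar d=y-z/2$, their sum is
\[
-t_3z^2\bar d^{\,2}d^4+y\bar d^{\,2}d^4+\tfrac14z^2yd^4-t_2zy\bar dd^4
-t_3\sigma z^2(3y-2z)\bar dd^3+2t_3\eta z^2y\bar d^{\,2}d^2 .
\]
The coefficient of $y^6z^0$ also comes from $\Phi_0$, because $u^2-v^2$ is linear in $y$. Expanding,
\begin{align*}
F={}&y^7+y^6\Bigl(-t_3z^2-(t_2+5)z+\tfrac{2t_2-1}{4t_3}+3\sigma-2\eta\Bigr)\\
&+y^5\Bigl(5t_3z^3+\bigl(\tfrac{9t_2+21}2-t_3(3\sigma-2\eta)\bigr)z^2+\cdots\Bigr)\\
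&+y^4\Bigl(-\tfrac{41t_3}4z^4-\bigl(8t_2+12-\tfrac{t_3}2(25\sigma-12\eta)\bigr)z^3+\cdots\Bigr)\\
&+y^3\Bigl(11t_3z^5+\bigl(7t_2+8-\tfrac{t_3}2(41\sigma-13\eta)\bigr)z^4+\cdots\Bigr)\\
&+y^2\Bigl(-\tfrac{13t_3}2z^6-\bigl(3t_2+3-\tfrac{3t_3}2(11\sigma-2\eta)\bigr)z^5+\cdots\Bigr)\\
&+y\Bigl(2t_3z^7+\bigl(\tfrac{t_2+1}2-\tfrac{t_3}2(13\sigma-\eta)\bigr)z^6+\cdots\Bigr)
-\tfrac{t_3}4z^8+t_3\sigma z^7+\cdots,
\end{align*}
where the dots stand for lower powers of $z$. This agrees with every coefficient printed in
\cite[eq.~(6.12)]{K26}, where the first argument of $F$ is called $x$.

\subsection{The symmetric limit}

We first simplify $q$, still for general couplings. Write $\alpha=h_0v+\alpha_0$ and
$\gamma=h_2v+\gamma_0$, and put $x=v-u$ in \eqref{q1} and \eqref{q2}. The coefficients of $u^2$ and
$uv$ in $q$ are
\[
\nu_0+\nu_2-\av{AC}+h_0\av C+h_2\av A=\nu_0,\qquad
\av{AC}-2h_2\av A-\nu_2-h_0\mu_2+h_2\mu_0=0 .
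\]
The coefficient of $u$ is
\begin{multline*}
\av{BAC-ABC+A^2C-AC^2-h_0(A+B)C+h_2A(B+C)}-\alpha_0\mu_2+\gamma_0\mu_0\\
=\av{(BY-YB)C}+\av{(A^2-\hat\alpha)(C-h_2)}-\av{(C^2-\hat\gamma)(A-h_0)} .
\end{multline*}
The first term on the right vanishes by \eqref{B} at order $1/z$, and the other two vanish by
\eqref{SD}. Hence $q-\nu_0u^2$ is a polynomial in $y$ alone, of degree at most two. In particular,
$F$ is a polynomial in $u^2$ and $y$.

Now let $s_2=r_2=t_2$ and $s_3=r_3=t_3$, and suppose that the solution is invariant under
permutations of the three matrices. Then $\alpha=\beta=\gamma$, the $\mu_i$ are all equal, and so
are the $\nu_i$. Thus $P_1=P_2$, and $F$ is divisible by $u^2$. The series $u=t_3z^2+\cdots$ is
nonzero, so this factor can be removed. Collecting powers of $u$ in \eqref{Phi} gives
\begin{equation}\label{sym}
\frac F{u^2}=-\frac{t_3}4u^2\bigl(u^2-v^2-3\alpha+1\bigr)^2+t_3\alpha(v^2-\alpha)^2+J(y),
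\qquad \deg J\le3 .
\end{equation}
When expanded, this is the quintic \cite[eq.~(6.3)]{K26} of the symmetric model. The four
coefficients of $J$ correspond to the constants $c_{0,0},\dots,c_{0,3}$ of that equation.

\section{Discussion}

For nonzero cubic couplings, the fixed-boundary curve of the general three-state Potts model
follows from the four equations \eqref{system}. The derivation uses no division by a function of
$z$, so there are no pivots to check and no exceptional solutions. It also explains the degrees.
The three factors of $\Phi_0$ have degrees $2+2+4$ in $z$ and $1+2+4$ in $y$.

As in \cite{K26}, the correlators in the curve are not determined here, and selecting a particular
solution requires further input such as a one-cut condition. We have not treated the mixed and free
boundary conditions, or the other matrix models, considered in that paper. The rules of Section 3
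may be useful for those boundary conditions when the couplings are unequal.

\appendix
\section{Analytic Structure and Asymptotics}

Assume $s_3\neq r_3$. Regard $\Phi$ as a polynomial of degree eight in $u$, with $y$ a large
independent variable. The roots of $\Phi_0$ are $\pm\sqrt\beta\pm\sqrt\gamma$ and
$\pm v\pm\sqrt\alpha$. Their mutual distances are at least of order $|y|^{1/2}$. The following
estimates hold uniformly on discs of radius one about them.

Near $\pm\sqrt\beta\pm\sqrt\gamma$, the derivative $\partial_u\Phi_0$ has exact order $y^{11/2}$,
while \eqref{drop} gives $\Phi-\Phi_0=O(y^4)$. Near $\epsilon v+\epsilon'\sqrt\alpha$, where
$\epsilon,\epsilon'=\pm1$, equation \eqref{top} gives
\[
\partial_u\Phi_0=8\epsilon'\sqrt\alpha\,y^6+O(y^6),\qquad
\Phi-\Phi_0=4\epsilon\epsilon'\sqrt\alpha\,y^5+O(y^5).
\]
By Rouch\'e's theorem each disc contains exactly one root of $\Phi$. The same estimates locate
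these roots at
\[
u=\pm\sqrt\beta\pm\sqrt\gamma+O(y^{-3/2}),\qquad
u=\pm\Bigl(v-\frac1{2y}\Bigr)\pm\sqrt\alpha+O(y^{-3/2}).
\]
The two roots near $v$ form the physical sheet, on which $W=z^{-1}+O(z^{-2})$. Since
$u=y-z+\sigma/2$, each of the other six satisfies an equation of the form
\[
y=Z+\kappa y^{1/2}+\kappa'y^{-1/2}+\kappa''y^{-1}+O(y^{-3/2}).
\]
The parameters, for all choices of the square roots, are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
\text{sheets}&Z&\kappa&\kappa'&\kappa''\\\hline
1,2,3,4& z-\sigma/2& s_3^{-1/2}+r_3^{-1/2}& \frac18\bigl(s_2^2s_3^{-3/2}+r_2^2r_3^{-3/2}\bigr)&0\\
5,6& (z-a_0-\sigma)/2& \frac12t_3^{-1/2}& \frac1{16}t_2^2t_3^{-3/2}&\frac14
\end{array}
\]
Series inversion gives
\[
y=Z+\kappa Z^{1/2}+\tfrac12\kappa^2+\bigl(\tfrac18\kappa^3+\kappa'\bigr)Z^{-1/2}
+\kappa''Z^{-1}+O(Z^{-3/2}).
\]
Substituting into $W=t_3z^2+t_2z-y$, we find
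\begin{align*}
W_{1,2,3,4}={}&t_3z^2+(t_2-1)z-\kappa z^{1/2}+\frac{\sigma-\kappa^2}2
-\Bigl(\frac{\kappa^3-2\sigma\kappa}8+\kappa'\Bigr)z^{-1/2}+O(z^{-3/2}),\\
W_{5,6}={}&t_3z^2+\Bigl(t_2-\frac12\Bigr)z\pm\frac{\sqrt2}{4\sqrt{t_3}}z^{1/2}
+\frac\sigma2+\frac{2t_2-1}{8t_3}\\
&\pm\frac{\sqrt2\bigl((2t_2-1)^2-8t_3\sigma\bigr)}{64t_3^{3/2}}z^{-1/2}-\frac1{2z}+O(z^{-3/2}).
\end{align*}
These are the expansions listed in \cite[Appendix A.4]{K26}.

\begin{thebibliography}{99}

\bibitem{Kazakov} V.~A. Kazakov, Nucl. Phys. B Proc. Suppl. \textbf{4} (1988) 93.

\bibitem{Daul} J.-M. Daul, \emph{Q-states Potts model on a random planar lattice}, hep-th/9502014.

\bibitem{ZJ} P. Zinn-Justin, \emph{The dilute Potts model on random surfaces}, J. Stat. Phys.
\textbf{98} (2000) 245, cond-mat/9903385.

\bibitem{ANW} M.~R. Atkin, B. Niedner and J.~F. Wheater, \emph{Sums of random matrices and the
Potts model on random planar maps}, J. Phys. A \textbf{49} (2016) 185201, arXiv:1511.03657.

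\bibitem{Bonnet} G. Bonnet, \emph{Solution of Potts-3 and Potts-$\infty$ matrix models with the
equations of motion method}, Phys. Lett. B \textbf{459} (1999) 575, hep-th/9904058.

\bibitem{EB} B. Eynard and G. Bonnet, \emph{The Potts-$q$ random matrix model: loop equations,
critical exponents, and rational case}, Phys. Lett. B \textbf{463} (1999) 273, hep-th/9906130.

\bibitem{K19} A. Kulanthaivelu, \emph{Free variable loop equations for the 3-state Potts model
coupled to 2D gravity}, arXiv:1911.00032.

\bibitem{AZ} M.~R. Atkin and S. Zohren, \emph{FZZT brane relations in the presence of boundary
magnetic fields}, arXiv:1204.4482.

\bibitem{K26} A. Kulanthaivelu, \emph{Loop equations for multi-matrix models}, arXiv:2609.25095.

\bibitem{Eynard} B. Eynard, \emph{Large $N$ expansion of the 2-matrix model}, JHEP \textbf{01}
(2003) 051, hep-th/0210047.

\bibitem{COT} S.~M. Carroll, M.~E. Ortiz and W. Taylor, Nucl. Phys. B \textbf{468} (1996) 383.

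\bibitem{CKV} F. Cachazo, S. Katz and C. Vafa, \emph{Geometric transitions and $\mathcal N=1$ quiver
theories}, hep-th/0108120.

\bibitem{Ferrari} F. Ferrari, \emph{Planar diagrams and Calabi-Yau spaces}, hep-th/0309151.

\end{thebibliography}

\end{document}
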